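# Assessing Floating-Point Samplers to the Last Bit: A Criterion for Vanishing Statistical Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A floating-point sampler for a continuous distribution should behave like an exact sample that is rounded once. Ordinary error analysis cannot establish this, because the accumulated rounding error is as large as the spacing of the outputs. We show that it is nevertheless often true. We consider fixed sampling programs with correctly rounded $\beta$-bit operations, unbounded exponent range, and no identically zero intermediate value. Suppose that no nonconstant integer combination of the inputs and intermediate values is locally a function of the output, and that the acceptance test errs with vanishing probability. Then the statistical distance from the correctly rounded target tends to zero as $\beta\to\infty$. Under additional growth and Diophantine conditions it is $2^{-\Omega(\beta)}$, plus a multiple of the error of the test. No statistical model of rounding is assumed. The exponential bound holds for one output of the Box–Muller or polar Normal sampler, and for Jöhnk's Beta sampler with fixed shapes. For the Kinderman–Monahan Normal sampler we obtain $O(\beta^3 2^{-\beta/3})$. In contrast, inversion and transformed rejection with a non-affine transformation stay at constant distance, and so does the pair of Box–Muller outputs.

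## 1 Introduction

Randomized algorithms are analyzed with exact samples and executed with library samplers. Sarkar, Chakraborty and Meel [21] proposed that every sampler report its statistical distance from the ideal distribution, so that an application can add these distances to its failure probability. For the standard Binomial sampler at precision $\beta$, they derived a bound whose rounding term has order $\beta n2^{-\beta}$. Their derivation assumes that the rounding error of the proposal is uniformly distributed. They list this assumption as a limitation, and ask for a general framework covering further distributions, among them the Normal and the Beta.

These two distributions raise a new difficulty. The natural target of a real-valued sampler is an exact sample rounded to the nearest float. This target has about $2^\beta$ values between consecutive powers of two, so a bound proportional to $2^{-\beta}$ times the number of values says nothing. The floating-point run and the exact run on the same random input typically return different floats. The gap can be exploited: attacks on differential privacy use the floats that a sampler never returns [17, 11]. Known guarantees either coarsen the output or replace the sampler.

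We therefore ask: *when does an ordinary sampler, run in $\beta$-bit arithmetic, give the right distribution to all $\beta$ bits of its output?*

Our main result, Theorem 1, gives a condition that can be checked on the real-number formula alone. Call a nonconstant integer combination of the inputs and intermediate values a *bottleneck* if it is locally a function of the output. For a fixed, correctly rounded program without a bottleneck, the distance tends to zero with the precision, apart from the error of the acceptance test. Under two further conditions the convergence is exponential. Theorem 2 gives an explicit lower bound when $r$ outputs are an injective function of only $r$ uniforms.

The table lists the consequences proved in Section 6. Distribution parameters are fixed and $\beta\to\infty$.

| Target | Sampler | Statistical distance |
|---|---|---|
| Normal | Box–Muller or polar, one output | $2^{-\Omega(\beta)}$ |
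| Normal | Kinderman–Monahan | $O(\beta^3 2^{-\beta/3})$ |
| Beta | Jöhnk | $2^{-\Omega(\beta)}$ |
| Exponential | $-\ln(u_1u_2)\cdot u_3$ | $2^{-\Omega(\beta)}$ |
| Exponential | $-\ln u$ | tends to $0.639\ldots$ |
| Two Normals | Box–Muller or polar, both outputs | $\Omega(1)$ |

The key step is to condition on the exact output. The input then ranges over a level set. Without a bottleneck, the trailing digits of the intermediate values are still equidistributed along that set. The accumulated error is therefore nearly independent of the trailing digits of the exact output. Adding a tiny error of this kind to a smooth distribution barely changes it, although it changes the individual samples.

*Organisation.* Section 2 fixes the model and Section 3 discusses related work. Section 4 defines the metric and the criterion. Section 5 states and proves the general theorems, and Section 6 applies them. Section 7 discusses limitations. The lemmas are proved in the appendix.

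## 2 Preliminaries

We write $e(t)=e^{2\pi it}$, and $\{t\}$ for the fractional part of $t$. The total variation norm of a measure $\mu$ is $\|\mu\|$, and the statistical distance is $d_{TV}(P,Q)=\frac12\|P-Q\|$. Implied constants depend only on the sampler.

### 2.1 Floating-Point Arithmetic

Let $\varepsilon=2^{-\beta}$. For $y\ne0$, let $s(y)$ be the power of two with $s(y)/2\le|y|<s(y)$. Let $\lfloor t\rceil$ be the integer nearest to $t$, with ties to even. Rounding to $\beta$ bits is
$$\mathrm{rnd}(y)=\varepsilon s(y)\left\lfloor \frac{y}{\varepsilon s(y)}\right\rceil,\qquad \mathrm{rnd}(0)=0 .$$
As in [21], the exponent range is unbounded. Vectors are rounded coordinatewise.

### 2.2 Definable Sets

*Definable* means first-order definable from real constants, arithmetic, $\exp$, and analytic functions restricted to compact boxes. This structure is o-minimal [6]. In particular, the members of a definable family have a uniformly bounded number of connected components, and their boundaries have measure zero. We use two standard consequences (see [23] for estimates of this kind).

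**Lemma 1.** *The following bounds hold uniformly over any definable family.*

*(a) The boundary of a set $S\subseteq[0,1]^D$ meets $O(K^{D-1})$ cubes of a grid of mesh $1/K$.*

*(b) Let $F$ be smooth on an open subset of $[0,1]^D$, and let $\partial^\gamma$ be a partial derivative of order at most $n$, where $n\ge1$ is fixed. Then $\mathrm{vol}\{|F|\le\tau,\ |\partial^\gamma F|\ge T\}=O((\tau/T)^{1/n})$.*

### 2.3 Samplers

A *sampler* consists of a straight-line program with $d$ inputs and a connected, open, definable acceptance region $\Omega\subseteq(0,1)^d$. Each gate is a real constant, or applies one of
$$+,\quad -,\quad \times,\quad /,\quad \mathrm{fma}(a,b,c)=ab+c,\quad \sqrt{\ },\quad a^b,\quad \exp,\quad \ln,\quad \sin,\quad \cos$$
to inputs and earlier gates. The last $r$ gates are the outputs and are not used as operands. Neither the program nor $\Omega$ depends on $\beta$.

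In the *ideal run*, $\xi$ is uniform on $\Omega$ and arithmetic is exact. Let $f_1(\xi),\dots,f_m(\xi)$ be the inputs followed by the values of the non-output gates. Let $g(\xi)\in\mathbb R^r$ be the output. We always assume:

- On $\Omega$, divisors are nonzero, and bases of powers and arguments of $\sqrt{\ }$ and $\ln$ are positive. Arguments of $\sin$ and $\cos$ are bounded.
- No gate vanishes identically.
- The Jacobian $Dg$ has rank $r$ somewhere. By analyticity, it then has rank $r$ on an open set $\Omega^\circ$ of full measure in $\Omega$.

The *floating-point run* draws $\xi$ uniformly from $(0,1)^d$ and sees only the usual $\beta$-bit uniforms $x_i=\varepsilon\lfloor\xi_i/\varepsilon\rfloor$. It applies an acceptance test to $x$ and repeats until the test succeeds. It then evaluates the program on $x$, applying $\mathrm{rnd}$ after every gate. An invalid operation may return anything.

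We write $\hat y$ for the vector of results of the output gates just before their rounding, so the sampler returns $\mathrm{rnd}(\hat y)$. The *test error* $\alpha_\beta$ is the volume of the set of $\xi$ on which the test disagrees with membership in $\Omega$. Ordinary error analysis suffices to bound it.

## 3 Related Work

Exact samplers avoid rounding errors by design. Examples are Karney's Normal sampler [13] and the discrete Gaussian sampler of Canonne, Kamath and Steinke [3]. Saad and Lee [20] sample exactly from a given floating-point distribution function. Like [21], we instead analyze existing samplers without changing them.

Mironov [17] showed that the textbook Laplace sampler misses many floats, and that this breaks differential privacy. Theorem 2 is a quantitative and general form of his counting argument. Jin et al. [11] extended the attack to Gaussian samplers, and Haney et al. [8] showed that the final addition of the noise leaks information by itself. Defences include rounding to a coarser grid [17, 7] and combining several samples so that the sampler is hard to invert [10]. We know of no earlier bound that tends to zero at the full output resolution for the Normal and Beta samplers in our table.

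The distribution of rounding errors has also been studied rigorously. Constantinides et al. [4] derive it for the rounding of a variable with a density. Hanrot et al. [9] and Brisebarre, Hanrot and Robert [2] use exponential sums for the reciprocal and for single elementary functions. The closest work in method is by Vladimirov [22]. He expresses the rounding errors of a linear fixed-point iteration as functions of a point on a torus, and proves their independence under a nonresonance condition. We borrow this representation.

Those results describe errors averaged over regions of inputs, which does not determine statistical distance. For example, one Box–Muller output and the pair of outputs come from the same computation, yet they lie at opposite ends of our table. We need equidistribution on individual level sets of the output.

## 4 Statistical Distance at Full Resolution

**Definition 1.** The *distance* of a sampler is
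$$\delta_\beta=d_{TV}\bigl(\mathrm{rnd}(\hat y),\ \mathrm{rnd}(Y)\bigr),$$
where $Y$ has the law of the ideal output.

By [21, Lemma 2], replacing $k$ correctly rounded exact samples with $k$ independent calls changes the probability of any event by at most $k\delta_\beta$. This covers events that depend on the last bits of the samples.

For a function $F$ on $\Omega$, let $N_F$ be the orthogonal projection of $\nabla F$ onto $\ker Dg$, defined on $\Omega^\circ$. Thus $N_F\equiv0$ exactly when $F$ is locally a function of $g$.

**Definition 2.** A *bottleneck* is a nonconstant function $F=\sum_j n_jf_j$, with $n\in\mathbb Z^m$, such that $N_F\equiv0$.

For example, $\ln(u_1/u_2)$ has the bottleneck $u_1/u_2$. A sampler ending in an addition has the sum of the two operands as a bottleneck. The product $u_1u_2$ has none.

For a rate we must exclude extremely flat functions and extremely close approximations to a bottleneck. Say that $F$ has *polynomial tails* if $\mathrm{vol}\{|F|>M\}=O(M^{-a})$ for some $a>0$, with constants depending on $F$. Let $\mathcal K$ be the field generated over $\mathbb R$ by the $f_j$, the $g_i$ and all their partial derivatives.

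**Definition 3.** A sampler without a bottleneck is *moderate* if:

- **(G)** Every element of $\mathcal K$ has polynomial tails.
- **(D)** There are a closed ball $B\subset\Omega^\circ$ and constants $c_0,C_0>0$ such that $\sup_B|N_F|\ge c_0|n|^{-C_0}$ for every nonconstant $F=\sum_jn_jf_j$ with $n\in\mathbb Z^m$.

## 5 Analysis of Floating-Point Samplers

### 5.1 Our Findings

**Theorem 1.** *Consider a sampler as in Section 2.3 that has no bottleneck. Then*
$$\delta_\beta=O(\alpha_\beta)+o(1)\qquad(\beta\to\infty).$$
*If the sampler is also moderate, there is $c>0$ such that*
$$\delta_\beta=O(\alpha_\beta+2^{-c\beta}).$$
*In the moderate case, $\hat y$ can moreover be coupled with an exact sample $Y$ so that $|\hat y-Y|_\infty\le 2^{-(1+c)\beta}$, except with probability $O(\alpha_\beta+2^{-c\beta})$.*

The second theorem treats samplers whose outputs use no spare inputs. Further inputs may still be used by the acceptance test, as in transformed rejection.

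**Theorem 2.** *Consider a sampler as in Section 2.3 whose gates use only the first $r$ inputs. Suppose that $g$ is injective as a function of these inputs and that $\alpha_\beta\to0$. Put*
$$\rho=\frac{\prod_{i=1}^r s(g_i)}{|\det Dg|},\qquad \Phi(\rho)=\frac{\{\rho\}(1-\{\rho\})}{\rho}.$$
*Then $\liminf_{\beta\to\infty}\delta_\beta\ge\mathbb E\,\Phi(\rho)$, with the expectation taken over the ideal run. If $\det Dg$ is not constant, this bound is positive. If in addition $r=1$ and the program has a single gate, then $\delta_\beta\to\mathbb E\,\Phi(\rho)$.*

Theorem 1 rests on two lemmas, for which we need some notation.

*The regular set.* Let $E_1,\dots,E_k$ be a basis of the real span of the fields $N_{f_j}$. They are analytic and linearly independent near any point of $\Omega^\circ$, so their Taylor coefficients there separate them. Hence there are operators $D_1,\dots,D_k$, each a partial derivative of one component, with $\det(D_iE_j)\not\equiv0$.

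Let $\mathcal L\subset\mathcal K$ consist of the functions in the following list that are not identically zero:

- the $f_j$, the $g_i$, and their partial derivatives of order at most two;
- $\det(Dg\,Dg^{\mathsf T})$;
- the entries and the determinant of $(D_iE_j)$.

For a power of two $M\ge2$, put
$$\Omega_M=\{\xi\in\Omega^\circ:\ 1/M<|F(\xi)|<M\text{ for all }F\in\mathcal L\},\qquad \eta(M)=\mathrm{vol}(\Omega\setminus\Omega_M).$$
Then $\eta(M)\to0$. Condition (G), applied to $F$ and $1/F$, gives $\eta(M)=O(M^{-a})$ for some $a>0$.

*Phases.* Modulo constants, the $f_j$ generate a free abelian group of finite rank. Choose a basis $b=(b_1,\dots,b_q)$ made of integer combinations of the $f_j$. Then
$$f_j=c_j+\sum_l n_{jl}b_l,\qquad c_j\in\mathbb R,\quad n_{jl}\in\mathbb Z.$$
The *phase* of $\xi$ is
$$\omega(\xi)=\frac{b(\xi)}{8M\varepsilon}\bmod 1\ \in\ \mathbb T^q .$$
There is no bottleneck exactly when $N_{h\cdot b}\not\equiv0$ for all $h\in\mathbb Z^q\setminus\{0\}$.

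*Cells.* Fix a smooth $\theta\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Let $K\ge3$ be an integer, and let $z$ range over the grid of mesh $1/K$ in $\mathbb R^d\times\mathbb T^q$. Products of the functions $\theta(K(\cdot-z_i))$ give a partition of unity $\psi_z(\xi)\chi_z(\omega)$. The *cell* $z$ is the closed cube of side $2/K$ centred at $z$. It is *interior* if it lies in $\Omega_M\times\mathbb T^q$.

The first lemma says that the accumulated error is almost constant on most cells. It allows for rounding ties, which additions produce with constant probability.

**Lemma 2.** *Let $L\ge2$ and $\varepsilon\le M^{-C}$, where $C$ is a sufficiently large constant. Apart from at most $M^{O(1)}L^rK^{d+q-1}$ exceptions, every interior cell $z$ has a vector $w_z\in\mathbb R^r$ with $|w_z|\le M^{O(1)}$ such that*
$$|\hat y-g(\xi)-\varepsilon w_z|_\infty\le\varepsilon/L$$
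*whenever $(\xi,\omega(\xi))$ lies in the cell. We call these cells good.*

The second lemma says that the phases remain equidistributed given the exact output. Write $g_*\psi$ for the image of the measure $\psi(\xi)\,d\xi$ under $g$.

**Lemma 3.** *Let $z$ be an interior cell. For $h\in\mathbb Z^q\setminus\{0\}$, put $I_h(z)=\|g_*(\psi_z\,e(h\cdot\omega))\|$.*

*(a) Translation by $w\in\mathbb R^r$ changes $g_*\psi_z$ by at most $M^{O(1)}K|w|$ in norm.*

*(b) If there is no bottleneck, then $I_h(z)\to0$ as $\beta\to\infty$, for fixed $M$, $K$ and $h$.*

*(c) If the sampler is moderate, then $I_h(z)\le M^{O(1)}K|h|^{O(1)}\varepsilon^{a}$ for a constant $a>0$.*

### 5.2 Detailed Technical Analysis

**Proof of Theorem 1.** The accepted $\xi$ is within distance $O(\alpha_\beta)$ of uniform on $\Omega$, so we may assume that it is uniform. Given $\xi$, choose a cell $z$ with probability $\psi_z(\xi)\chi_z(\omega(\xi))$. Let $\mu_z$ be the law of $g(\xi)$ restricted to the event that $z$ is chosen. For an interior cell, the Fourier series of $\chi_z$ gives
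$$\mathrm{vol}(\Omega)\,\mu_z=K^{-q}g_*\psi_z+\sum_{h\ne0}\hat\chi_z(h)\,g_*\bigl(\psi_z\,e(h\cdot\omega)\bigr).\tag{1}$$
The last sum has norm at most
$$\Theta=\max_{z\text{ interior}}\ \sum_{h\ne0}|\hat\chi_z(h)|\,I_h(z).$$

*The chosen cell is usually good.* If it is not interior, then $\xi$ lies outside $\Omega_M$ or within $O(1/K)$ of the boundary of $\Omega_M$. By Lemma 1(a), this has probability $O(\eta(M)+1/K)$. By (1), each interior cell is chosen with probability $O(K^{-d-q}+\Theta)$. Lemma 2 therefore shows that the chosen cell is good except with probability
$$O(\eta(M))+M^{O(1)}L^r/K+O(K^{d+q}\Theta).$$

*Shifting by the error hardly changes the law.* Put $Y'=g(\xi)+\varepsilon w_z$ if the chosen cell $z$ is good, and $Y'=g(\xi)$ otherwise. The ideal law is $\sum_z\mu_z$. The law of $Y'$ arises from it by translating each good $\mu_z$ by the fixed vector $\varepsilon w_z$. By (1) and Lemma 3(a), one such translation costs at most $M^{O(1)}K\varepsilon+O(\Theta)$ in norm, and there are $O(K^{d+q})$ good cells.

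Couple $Y'$ maximally with an exact sample $Y$. By Lemma 2, we then have $|\hat y-Y|_\infty\le\varepsilon/L$ except with probability
$$O(\eta(M))+M^{O(1)}\left(\frac{L^r}{K}+K^{d+q}\Theta+K^{d+q+1}\varepsilon\right).\tag{2}$$

*The final rounding.* If $|\hat y-Y|_\infty\le\varepsilon/L$, then $\mathrm{rnd}(\hat y)=\mathrm{rnd}(Y)$ unless some $Y_i$ is within $\varepsilon/L$ of a midpoint between adjacent floats. There are $O(\varepsilon^{-1}\log M)$ midpoints with modulus in $[1/(2M),2M]$. On $\Omega_M$, some first derivative of $g_i$ exceeds $1/M$ in modulus. By Lemma 1(b), each midpoint thus accounts for volume $O(M\varepsilon/L)$ in $\Omega_M$. Altogether,
$$\delta_\beta\le O(\alpha_\beta+\eta(M))+M^{O(1)}\left(\frac1L+\frac{L^r}{K}+K^{d+q}\Theta+K^{d+q+1}\varepsilon\right).\tag{3}$$

*Choice of parameters.* Since $\theta$ is smooth, $|\hat\chi_z(h)|=O((K/|h|)^n)$ for every fixed $n$. Also $I_h(z)\le1$. For fixed $M$ and $K$, Lemma 3(b) and dominated convergence give $\Theta\to0$. In (3), let $\beta$, then $K$, then $L$, and finally $M$ tend to infinity. This proves the first claim.

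For a moderate sampler, Lemma 3(c) gives $\Theta\le(MK)^{O(1)}\varepsilon^a$. Take $L=M^{C_1}$ and $K=L^{r+1}$, with $C_1$ so large that the terms $1/L$ and $L^r/K$ contribute $O(1/M)$ to (3). The last two terms then contribute $M^{O(1)}(\varepsilon^a+\varepsilon)$. Let $M$ be a power of two within a factor two of $\varepsilon^{-c'}$, for a sufficiently small $c'>0$. Now (2) and (3) give the remaining claims. ∎

**Proof of Theorem 2.** Up to an error $O(\alpha_\beta)$, the first $r$ coordinates of the accepted $\xi$ have their ideal density. Fix $\tau>0$. Approximate this density within $\tau$ in $L^1$ by a function that equals a constant $p_Q$ on each of finitely many disjoint closed cubes $Q$, and vanishes elsewhere. This changes both output laws by at most $\tau$ in norm.

We may choose the cubes so that, near each $Q$:

- no gate vanishes, and each $s(g_i)$ is constant;
- $g$ is a diffeomorphism;
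- $\rho=(1+O(\tau))\rho_Q$, where $\rho_Q$ is the value of $\rho$ at the centre of $Q$.

On these cubes the computed output is within $O_\tau(\varepsilon)$ of $g$. The sets $g(Q)$ are disjoint and compact, so different cubes produce different outputs for large $\beta$.

Discard the floats within $O_\tau(\varepsilon)$ of the boundary of $g(Q)$. They have mass $o(1)$ under both laws. Each remaining float $t\in g(Q)$ has ideal mass $p_Q\varepsilon^r\rho_Q(1+O(\tau))$. Its actual mass is $p_Q\varepsilon^rn_t$, where the integer $n_t$ counts the inputs that produce it. The total masses agree up to $o(1)$, so the average of the $n_t$ is $\rho_Q(1+O(\tau))+o(1)$.

Put $\varphi=\{\rho_Q\}$. By convexity, every integer $n$ satisfies
$$|n-\rho_Q|\ge2\varphi(1-\varphi)+(1-2\varphi)(n-\rho_Q),\tag{4}$$
with equality at $\lfloor\rho_Q\rfloor$ and $\lceil\rho_Q\rceil$. Summing (4) over $t$ shows that $Q$ contributes at least
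$$p_Q\,\mathrm{vol}(Q)\bigl(\Phi(\rho_Q)-O(\tau)\bigr)-o(1)$$
to the distance. The function $\Phi$ is bounded and is Lipschitz in $\ln\rho$. Summing over $Q$ and letting $\tau\to0$ proves the lower bound.

If the analytic function $\det Dg$ is not constant, its level sets are null. Then $\rho$ is almost surely not an integer, so the bound is positive, and the cubes can be chosen to avoid integer values of $\rho$. For $r=1$ and a single gate, $n_t$ counts the multiples of $\varepsilon$ in an interval of length $\varepsilon(\rho+o(1))$. So (4) is an equality for every $n_t$, and the same computation gives the matching upper bound. ∎

## 6 Case Study: Normal, Beta and Exponential Samplers

### 6.1 Applying the Criterion

We consider the following samplers, where $u$, $v$ and $u_i$ are uniform inputs. Their correctness in real arithmetic is classical [5].

- **Box–Muller** [1]. Put $R=\sqrt{-2\ln u}$ and return $(\sigma R)\cdot\cos(2\pi v)$. The standard deviation $\sigma$ is a fixed positive rational.
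- **Polar** [16]. Put $x=2u-1$, $y=2v-1$ and $S=x^2+y^2$. Accept if $0<S<1$, and return $x\cdot\sqrt{-2\ln S/S}$.
- **Jöhnk** [12], for fixed shapes $a,b>0$. Put $X=u^{1/a}$ and $Z=v^{1/b}$. Accept if $X+Z<1$, and return $X/(X+Z)$.
- **Product exponential.** Return $(-\ln(u_1u_2))\cdot u_3$.

**Corollary 1.** *In the model of Section 2, each of these four samplers has $\delta_\beta=O(2^{-c\beta})$ for some $c>0$.*

Condition (G) will follow from the next lemma.

**Lemma 4.** *Split the variables of $(0,1)^d$ into two groups. Let $\mathcal R$ be the ring of real functions that are finite linear combinations of products of the following factors: $t^\lambda(\ln t)^n$ with $\lambda\in\mathbb R$ for $t$ in the first group, and $t^ne^{\lambda t}$ with $\lambda\in\mathbb C$ for $t$ in the second. Here $n\ge0$ is an integer. Every measurable function algebraic over $\mathcal R$ has polynomial tails.*

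**Proof of Corollary 1.** We first show that no nonconstant *real* combination $F$ of the $f_j$ has $N_F\equiv0$. Additive constants are omitted.

For Box–Muller, $F=A(R)+B(v)$, where
$$A=a_1e^{-R^2/2}+a_2R^2+a_3R,\qquad B=a_4v+a_5\cos2\pi v .$$
The condition $N_F\equiv0$ reads $2\pi RA'(R)=-B'(v)\cot2\pi v$. Both sides must equal a constant, and letting $R\to0$ shows that it is zero. So $F$ is constant.

For the polar method, $F=A(S)+a_1x+a_2y+a_3x^2$. Here $A$ is a combination of $S$, $\ln S$, $(\ln S)/S$ and $\sqrt{-2\ln S/S}$. On the level set $x=0$, the condition gives $2yA'(y^2)+a_2=0$. Separating even and odd parts gives $a_2=0$ and $A'=0$. Now $F$ depends on $x$ alone, and $\partial g/\partial y\not\equiv0$ forces it to be constant.

For Jöhnk's method, $F$ is a combination of $X^a$, $Z^b$, $X$ and $Z$. The level sets are segments of rays from the origin of the $(X,Z)$-plane. Along each of them $F$ is constant and tends to zero, so $F=0$.

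For the product exponential, put $T=-\ln(u_1u_2)$. Then $F=a_1u_1+a_2u_2+a_3u_3+A(T)$, with $A$ a combination of $T$ and $e^{-T}$. Moving with $T$ and $u_3$ fixed gives $a_1=a_2=0$. The remaining condition $a_3u_3=TA'(T)$ gives $a_3=0$ and $A'=0$.

Thus $\sup_B|N_F|$ is a norm on the finite-dimensional space of combinations modulo constants. In each case the listed functions form a basis of this space, after deleting duplicates when $a=1$ or $b=1$. An integer combination of the $f_j$ has rational coordinates with bounded denominators in this basis, with one exception: $a_4=n+2\pi n'$ in Box–Muller. Since $\pi$ has finite irrationality measure [15], condition (D) holds in all four cases.

In each case all gates are algebraic over a ring $\mathcal R$ as in Lemma 4. For the polar method, use the coordinates $(S,t)$ given by $x=\sqrt S\cos2\pi t$ and $y=\sqrt S\sin2\pi t$. They scale volume by a constant, and $\partial_x,\partial_y$ are combinations of $\partial_S,\partial_t$ with coefficients in $\mathcal R$. As $\mathcal R$ is closed under differentiation, all of $\mathcal K$ is algebraic over it. This proves (G).

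It remains to bound the two test errors. The computed $S$ has error $O(\varepsilon)$, so the polar method has $\alpha_\beta=O(\varepsilon)$. The computed $X+Z$ has error $O(\varepsilon^{\min(1,1/a,1/b)})$, and $X$ has a Hölder continuous distribution function. So Jöhnk's method has $\alpha_\beta=\varepsilon^{\Omega(1)}$. Theorem 1 now applies. ∎

The coupling in Theorem 1 is finer than the output grid. This allows an arbitrary mean, provided that it is added by a fused operation.

**Corollary 2.** *Fix a rational $\sigma>0$. Replace the last step of Box–Muller by $\mathrm{fma}(\sigma R,\cos2\pi v,\mu)$. There is $c'>0$ such that the result is within statistical distance $O(2^{-c'\beta})$ of a correctly rounded $\mathcal N(\mu,\sigma^2)$ sample, uniformly over all floats $\mu$.*

*Proof.* The result is $\mathrm{rnd}(\mu+\hat y)$. By Theorem 1, $|\hat y-Y|\le\varepsilon^{1+c}$ except with probability $O(\varepsilon^c)$, where $Y\sim\mathcal N(0,\sigma^2)$. The event $|\mu+Y|\le2\varepsilon^{c/2}$ has probability $O(\varepsilon^{c/2})$. Midpoints of modulus at least $\varepsilon^{c/2}$ are $\Omega(\varepsilon^{1+c/2})$ apart. Since $Y$ has a bounded unimodal density, $\mu+Y$ is within $\varepsilon^{1+c}$ of one of them with probability $O(\varepsilon^{c/2})$. ∎

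For a single release, this implementation therefore inherits the differential privacy guarantee of the ideal Gaussian mechanism. For fixed privacy parameters, only the additive one changes, by $O(2^{-c'\beta})$.

### 6.2 Samplers at Constant Distance

Theorem 2 with $r=1$ covers inversion and transformed rejection with a non-affine transformation. Consider $y=-\ln u$, where the change of sign is exact. Here $\rho=s(y)e^{-y}\le2/e$, so $\Phi(\rho)=1-\rho$ and
$$\lim_{\beta\to\infty}\delta_\beta=1-\int_0^\infty s(y)e^{-2y}\,dy=1-\frac14\sum_{k\in\mathbb Z}2^ke^{-2^k}=0.639\ldots$$

The Box–Muller and polar methods can also return a second Normal, using $\sin$ in place of $\cos$, or $y$ in place of $x$. The map to the pair is injective. Its Jacobian determinant is not constant, because the Normal density is not. By Theorem 2 with $r=2$, the pair stays at constant distance from two independent correctly rounded Normals.

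This matters for the error budgets of [21]. If a library saves the second output for the next call, each call alone is exponentially close to ideal, but two consecutive calls are not. Discarding the second output makes the calls independent and the budget valid.

### 6.3 An Explicit Exponent

The Kinderman–Monahan sampler [14] underlies Python's `random.normalvariate`. With $\kappa=\sqrt{8/e}$, it computes $A=\kappa(u-\frac12)$, $V=1-v$ and $z=A/V$, and returns $z$ if $z^2/4\le-\ln V$. Its denominator ranges over an arithmetic progression, which permits a direct estimate.

**Theorem 3.** *In the model of Section 2, the Kinderman–Monahan sampler for $\mathcal N(0,1)$ has $\delta_\beta=O(\beta^32^{-\beta/3})$.*

We use two standard estimates. Let $B_1(x)=\{x\}-\frac12$, with either value $\pm\frac12$ allowed at integers. The Erdős–Turán inequality [18] gives, for reals $x_1,\dots,x_J$ and $H\ge1$,
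$$\Bigl|\sum_jB_1(x_j)\Bigr|=O\Bigl(\frac JH+\sum_{1\le h\le H}\frac1h\Bigl|\sum_je(hx_j)\Bigr|\Bigr).\tag{5}$$
Next, let $\lambda_1,\dots,\lambda_J\in[0,X]$ be at least $\gamma$ apart. Let the points $y_k$ be at least $\Delta$ apart in an interval of length $T\ge\Delta$. Gallagher's lemma and the Montgomery–Vaughan mean value theorem [18, 19] give
$$\sum_k\Bigl|\sum_je(\lambda_jy_k)\Bigr|^2=O\bigl((\Delta^{-1}+X)(T+\gamma^{-1})J\bigr).\tag{6}$$

**Proof of Theorem 3.** It suffices to compare the unnormalized laws of one round. The ideal one has density $e^{-z^2/2}/(2\kappa)$. The computed $V$ is a uniform multiple of $\varepsilon$ in $(0,1]$. The computed $A$ is independent of $V$ and takes $1/\varepsilon$ equally likely values. These are $\kappa\varepsilon k(1+O(\varepsilon))$ for consecutive integers $k$, and they are more than $\varepsilon/2$ apart.

Discard outputs outside $\varepsilon^{1/2}\le|z|\le\beta$, which costs $O(\varepsilon^{1/2})$ in both laws. Replace the test by
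$$|A|\le m(z):=|z|e^{-z^2/4},$$
and let $V$ range over all positive multiples of $\varepsilon$. Both tests have the form $V\le e^{-(A/V)^2/4}(1+O(\beta^2\varepsilon))$. They can therefore differ only within $O(\beta^3\varepsilon)$ of the curve $(te^{-t^2/4},e^{-t^2/4})$. This curve has finite length, so the replacement costs $O(\beta^3\varepsilon)$.

We treat $z>0$; the other sign is the same. Let $t_-<t_+$ be the endpoints of the rounding interval of the float $z$. Counting the values of $V$ shows that $z$ has mass
$$\varepsilon^2\sum_{0<A\le m(z)}\left(\frac{A}{\varepsilon t_-}-\frac{A}{\varepsilon t_+}+B_1\Bigl(\frac A{\varepsilon t_+}\Bigr)-B_1\Bigl(\frac A{\varepsilon t_-}\Bigr)\right).$$
We have $\varepsilon\sum_{0<A\le m}A=m^2/(2\kappa)+O(\varepsilon m)$ for $m\le\kappa/2$, and $m(z)\le\kappa/2$ always. The first two terms therefore give the ideal mass of $z$, with an error $O(\varepsilon(t_+-t_-)/z)$. These errors sum to $O(\beta\varepsilon)$.

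For the other two terms, fix $s=s(z)\le2\beta$ and one choice of sign in $t_\pm$. There are $O(1/\varepsilon)$ floats with this value of $s$. The points $y_z=h/(\varepsilon t_\pm)$ are $\Omega(h/s)$ apart and lie in an interval of length $O(h/(\varepsilon s))$. For any fixed block of $J$ values of $A$ in $(0,s]$, the right side of (6) is therefore $O(\beta hJ/\varepsilon)$.

Each initial segment of the values of $A$ is a union of $O(\beta)$ dyadic blocks, and the sizes of all dyadic blocks sum to $O(\beta/\varepsilon)$. Hence
$$\sum_z\Bigl|\sum_{0<A\le m(z)}e(Ay_z)\Bigr|^2=O(\beta^3h\varepsilon^{-2}).$$
By Cauchy–Schwarz and (5), the $B_1$ terms for this $s$ contribute $O(1/H+\beta^{3/2}(H\varepsilon)^{1/2})$ in total. Take $H=\varepsilon^{-1/3}$ and sum over the $O(\beta)$ values of $s$. ∎

## 7 Conclusion

Rounding errors as large as the output spacing need not damage the distribution of a sampler. For the fixed, correctly rounded programs considered here, absence of a bottleneck and an accurate acceptance test ensure that the statistical distance vanishes at the full output resolution. This extends the framework of [21] to the Normal and Beta distributions without an assumption on the distribution of errors. It also separates formulas that have the same law in real arithmetic.

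*Limitations and Future Work.* The bounds are asymptotic in $\beta$. We have not computed their constants, so they do not yet give a numerical certificate for double precision. The constants may depend on the distribution parameters, except for the mean in Corollary 2. Theorem 1 assumes correctly rounded elementary functions and no overflow or underflow. Its criterion is sufficient but not necessary: doubling the output creates a bottleneck and leaves the distance unchanged. An exact characterization and the optimal exponents remain open.

## Appendix: Extended Proofs

### Proof of Lemma 1

(a) The boundary $Z$ of $S$ is compact and null. Translate the grid so that no vertex lies in $Z$, which changes the count by a bounded factor. For a cube meeting $Z$, take a face of least dimension $k\ge1$ that meets $Z$. Then $Z$ misses the boundary of this face. So the relative interior of the face contains a connected component of the intersection of $Z$ with the $k$-plane through it. There are $O(K^{D-k})$ such planes, each has $O(1)$ such components, and a face belongs to at most $2^D$ cubes.

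(b) We may assume $\tau<T$, in which case the set is empty for order zero. For order one, the set meets each line in the direction of the derivative in $O(1)$ intervals, each of length at most $2\tau/T$.

For order $k\le n$, let $F=F_0,F_1,\dots,F_k=\partial^\gamma F$ be successive derivatives, and put $\tau_j=\tau(T/\tau)^{j/k}$. At every point of the set, some $j$ has $|F_j|\le\tau_j$ and $|F_{j+1}|\ge\tau_{j+1}$. Apply the order-one bound to each $j$. ∎

### Proof of Lemma 2

We describe the computation as a function of an arbitrary pair $(\xi,\omega)\in\Omega_M\times[0,1)^q$. Let $\bar c_j\in[0,8M\varepsilon)$ be the residue of $c_j$ modulo $8M\varepsilon$, and put
$$\vartheta_j=\bar c_j+8M\varepsilon\sum_ln_{jl}\omega_l .$$
For an input, set $\Delta_j=\varepsilon\lfloor\vartheta_j/\varepsilon\rfloor-\vartheta_j$. For a non-output gate with operation $\phi_j$, set
$$\Delta_j'=\phi_j\bigl((f_i+\Delta_i)_{i<j}\bigr)-f_j,\qquad s_j=s(f_j+\Delta'_j),\qquad \Delta_j=\varepsilon s_j\left\lfloor\frac{\vartheta_j+\Delta_j'}{\varepsilon s_j}\right\rceil-\vartheta_j .$$
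Finally, define $W(\xi,\omega)$ so that the output operations, applied to the values $f_j+\Delta_j$, give $g+\varepsilon W$.

On $\Omega_M$, all operands and results have modulus between $1/M$ and $M$. Each permitted operation is therefore $M^{O(1)}$-Lipschitz within distance $M^{-3}$ of its ideal operands. Also $|\Delta_j-\Delta'_j|\le\varepsilon s_j/2$. Since $\varepsilon\le M^{-C}$, induction on $j$ gives
$$|\Delta_j|,\ |\Delta'_j|\le M^{O(1)}\varepsilon,\qquad \frac1{2M}\le s_j\le2M,\qquad |W|\le M^{O(1)} .$$

When $\omega=\omega(\xi)$, the difference $f_j-\vartheta_j$ is a multiple of $8M\varepsilon$, and hence of both $\varepsilon$ and $2\varepsilon s_j$. Rounding to nearest even commutes with adding even integers. By induction, $f_j+\Delta_j$ is then exactly the computed value, and
$$\hat y=g(\xi)+\varepsilon W(\xi,\omega(\xi)).$$

Partition $\Omega_M\times[0,1)^q$ according to three pieces of data: the powers of two $s_j$, the integers produced by the roundings above, and the half-open grid cube of side $1/L$ containing $W$. The integers have modulus at most $M^{O(1)}$, so there are at most $M^{O(1)}L^r$ parts.

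Each part is described by a bounded number of strict or weak inequalities between fixed definable functions. The data, together with $\varepsilon$, $M$ and the $\bar c_j$, enter only as real parameters. So all parts belong to one definable family.

By Lemma 1(a), at most $M^{O(1)}L^rK^{d+q-1}$ cells meet the boundary of a part or wrap around the torus. Every other interior cell is connected and hence lies in a single part. For such a cell, let $w_z$ be the centre of the cube containing $W$. ∎

### Proof of Lemma 3

It suffices to test the measures against smooth functions $\phi$ on $\mathbb R^r$ with $|\phi|\le1$. The function $\psi_z$ has compact support in $\Omega_M$, and $|\nabla\psi_z|=O(K)$.

(a) The vector field $U=Dg^{\mathsf T}(Dg\,Dg^{\mathsf T})^{-1}w$ satisfies $Dg\,U=w$. On $\Omega_M$, it and its first derivatives are at most $M^{O(1)}|w|$. Integration by parts gives
$$\frac{d}{dt}\int\phi(g+tw)\,\psi_z\,d\xi=-\int\phi(g+tw)\,\mathrm{div}(\psi_zU)\,d\xi .$$
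The right side has modulus at most $M^{O(1)}K|w|$. Integrate over $t\in[0,1]$.

(b) Put $F=h\cdot b$ and $\tau=\varepsilon^{1/4}$. Let $\zeta$ be a fixed smooth function of $|N_F|/\tau$ with values in $[0,1]$, equal to $0$ where $|N_F|\le\tau$ and to $1$ where $|N_F|\ge2\tau$. The field $U=N_F/|N_F|^2$ satisfies $U\cdot\nabla F=1$ and $Dg\,U=0$. The second identity means that integration by parts along $U$ does not differentiate $\phi(g)$:
$$\int\phi(g)\,\zeta\psi_z\,e\Bigl(\frac F{8M\varepsilon}\Bigr)d\xi=-\frac{8M\varepsilon}{2\pi i}\int\phi(g)\,\mathrm{div}(\zeta\psi_zU)\,e\Bigl(\frac F{8M\varepsilon}\Bigr)d\xi .$$
On $\Omega_M$, the first derivatives of $N_F$ are at most $M^{O(1)}|h|$. So the divergence is at most $M^{O(1)}K|h|\tau^{-2}$. Adding the part removed by $\zeta$ gives
$$I_h(z)\le\mathrm{vol}\{\xi\in\Omega_M:|N_F|\le2\varepsilon^{1/4}\}+M^{O(1)}K|h|\varepsilon^{1/2}.\tag{7}$$
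Without a bottleneck, $\det(Dg\,Dg^{\mathsf T})N_F$ is analytic and not identically zero on the connected set $\Omega$. Its zero set is null, so the right side of (7) tends to zero.

(c) Write $N_F=\sum_j\lambda_jE_j$. Condition (D) and equivalence of norms give $|\lambda|=\Omega(|h|^{-C_0})$. At each point of $\Omega_M$, Cramer's rule for $(D_iE_j)$ gives an index $i$ with $|D_iN_F|\ge M^{-O(1)}|\lambda|$. The components of $\sum_j\lambda_jE_j$ form a definable family. By Lemma 1(b), the volume in (7) is at most
$$\bigl(M^{O(1)}|h|^{C_0}\varepsilon^{1/4}\bigr)^{1/n},$$
where $n\ge1$ bounds the orders of the $D_i$. This proves (c) with $a=1/(4n)$. ∎

### Proof of Lemma 4

Where all variables exceed $1/M$, a given element of $\mathcal R$ has modulus at most $M^{O(1)}$. So it has polynomial tails. This property is preserved by sums and products. A root of $\sum_{i\le k}F_iX^i$ has modulus at most $1+\sum_{i<k}|F_i/F_k|$. It therefore suffices to treat $1/F$ for nonzero $F\in\mathcal R$.

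Consider the variables one at a time. For a variable $t$ in the first group, a suitable polynomial in $t\partial_t$ removes all exponents $\lambda$ but one, and lowers the highest accompanying power $n$ to zero. In the second group, a polynomial in $\partial_t$ does the same. After all variables are treated, $F$ has become a nonzero constant times a product of factors $t^\lambda$ and $e^{\lambda t}$.

Hence, where all variables exceed $1/M$, some derivative of $F$ of order at most a constant $n_0\ge1$ has modulus at least $M^{-O(1)}$. Lemma 1(b) gives
$$\mathrm{vol}\{|F|\le\tau\}=O\bigl(1/M+(M^{O(1)}\tau)^{1/n_0}\bigr).$$
Take $M$ to be a small power of $1/\tau$. ∎
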